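# A NOTE ON THE SIZE OF SOLUTIONS OF COPOSITIVE WEAKLY HOMOGENEOUS VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, and Huang proved that a weakly homogeneous variational inequality (VI) whose mapping is $q$-copositive and satisfies a sign condition has a nonempty compact solution set whenever its constant vector lies in an explicit open convex set. Their theorem gives no bound on the solutions. In this note, we ask how far it can be made quantitative in terms of the distance $\mu$ from the constant vector to the boundary of that set. For all $n,d\ge2$, we construct a copositive polynomial mapping of degree $d$ on $\mathbb R^n_+$ for which, near an open piece of the boundary, every solution has norm of exact order $\mu^{-(d^{n-1}-d^{n-2})}$. Conversely, for polynomial mappings of degree $d$ on polyhedra under their hypotheses, the smallest solution is $O(\mu^{-(d^{n-1}-1)})$ along every segment leading to the boundary, and so are all solutions along almost every such segment. The two exponents agree for $n=2$ and always differ by a factor less than $d/(d-1)$. For tensor complementarity problems, both are divided by $d$. We also give a uniform bound, with a larger exponent, when the set is polyhedral, the leading term is polynomial, and the remainder grows like a lower power. Without any one of these three assumptions, no power bound holds in general.

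**Key words.** variational inequality, weakly homogeneous mapping, polynomial complementarity problem, $q$-copositivity, bounds on solutions

**AMS subject classifications.** 90C33, 65K10, 14P10

## 1. Introduction

Many existence theorems for the finite dimensional variational inequality (VI) and complementarity problem (CP) compare the given problem with a homogeneous problem at infinity. Let $\mathcal S$ be the solution cone of the latter. A theorem of Gowda and Pang [2] implies that a polynomial CP (PCP) with a copositive mapping has a nonempty compact solution set if its constant vector $p$ lies in the interior of the dual cone $\mathcal S^*$; see [1, Theorem 7.1]. This includes the tensor CP (TCP). Gowda and Sossa [3] extended the result to weakly homogeneous VIs, and Hieu [4] removed one of their assumptions in the polynomial case. Ma, Zheng, and Huang [9] then proved a common generalization for $q$-copositive mappings, valid for all $p$ in $\Omega:=\operatorname{int}(\mathcal S^*)-q$.

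These theorems do not say how large the solutions are, which matters for the design of solution methods proposed in [9, section 8]. Explicit bounds are available for special classes, such as TCPs with strictly semipositive tensors [13, 14]. There $\mathcal S=\{0\}$, so $\Omega$ has no boundary. For copositive polynomial VIs, Hieu [4] proved upper semicontinuity of the solution map on $\Omega$ and, for semialgebraic sets, local upper Hölder stability. These local results give no rate as $p$ approaches $\partial\Omega$. Escape rates near an attainment boundary were computed recently by Nguyen [10] for a class of asymptotically conic optimization problems. We know of no earlier estimate of the worst rate for copositive PCPs or TCPs in terms of the dimension and the degree.

In this note, we show that any quantitative version of the theorem of [9] must have an exponent that is exponential in the dimension, already for quadratic mappings. Let $\mu(p)$ be the distance from $p\in\Omega$ to $\partial\Omega$. Our main result gives a copositive PCP of degree $d$ in $n$ variables whose solutions all have norm of order $\mu(p)^{-(d^{n-1}-d^{n-2})}$, for every $p$ in a box adjacent to $\partial\Omega$. We then show that for polynomial mappings on polyhedra, the exponent of the smallest solution along a segment never exceeds $d^{n-1}-1$. Thus the construction is optimal for $n=2$, and optimal up to the factor $d/(d-1)$ for every $n$.

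Chains of equations $z_i=z_{i-1}^d$ are a classical source of large exponents, both for Łojasiewicz inequalities [7] and in Khachiyan's example in semidefinite programming (see [11]). Here the chain must be made copositive without raising the degree or adding variables, and all small solutions must be excluded on every face of the orthant. For the first purpose, we borrow the telescoping cancellation that conserves energy in dyadic models of fluid equations [6]. Our upper bounds rest on an inequality of Kurdyka and Spodzieja [8] and on Perron's theorem [12]. The use of algebraic dependence to control escape to infinity is familiar from the study of nonproper polynomial mappings [5].

Section 2 collects notation and the results that we quote. Section 3 contains the construction. Section 4 gives a uniform upper bound for weakly homogeneous mappings, and section 5 gives the sharper bounds for polynomial mappings. Section 6 shows that the extra assumptions of section 4 are needed, and section 7 concludes.

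## 2. Preliminaries

We work in $\mathbb R^n$ with the Euclidean norm $\|\cdot\|$, and we also use $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum. The dual cone of a set $S$ is $S^*$, and the recession cone of a closed convex set $K$ is $K^\infty$.

Let $K$ be a nonempty closed convex subset of a closed convex cone $C$, and let $f:C\to\mathbb R^n$ be continuous with $f(0)=0$. The solution set of $\mathrm{VI}(f,K,p)$ is
$$\mathrm{SOL}(f,K,p):=\{x\in K:\ \langle f(x)+p,y-x\rangle\ge0\ \ \forall y\in K\}.$$
If $K$ is a cone, this is the solution set of $\mathrm{CP}(f,K,p)$:
$$x\in K,\qquad f(x)+p\in K^*,\qquad \langle f(x)+p,x\rangle=0 .$$

The mapping $f$ is *weakly homogeneous of degree* $\gamma>0$ if $f=h+g$, where $h$ is continuous and positively homogeneous of degree $\gamma$, and $g(x)=o(\|x\|^\gamma)$ as $\|x\|\to\infty$ in $C$. We call $h$ the leading term and $g$ the remainder, and we put $\mathcal S:=\mathrm{SOL}(h,K^\infty,0)$.

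**Theorem 2.1** ([9, Theorem 3.1]). *Let $f$ be weakly homogeneous of positive degree. Assume that there are $q\in\mathbb R^n$ and $\hat x\in K$ such that*

(a) *$f$ is $q$-copositive on $K$, that is, $\langle f(x)-q,x\rangle\ge0$ for all $x\in K$;*

(b) *$\langle f(x),\hat x\rangle\le0$ for all $x\in K$.*

*Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact for each $p\in\Omega:=\operatorname{int}(\mathcal S^*)-q$.*

The case $q=0$ of (a) is copositivity. For $p\in\Omega$, let $r(p)$ and $R(p)$ be the smallest and the largest norm of a solution. If $\mathcal S\ne\{0\}$, define
$$\mu(p):=\min\{\langle p+q,u\rangle:\ u\in\mathcal S,\ \|u\|=1\}.$$
This function is concave and $1$-Lipschitz. We have $\Omega=\{p:\mu(p)>0\}$, and $\mu(p)=\operatorname{dist}(p,\partial\Omega)$ on $\Omega$.

The next two results are needed only for the upper bounds.

**Proposition 2.2** (Kurdyka and Spodzieja [8]). *Let $\Gamma:\mathbb R^N\to\mathbb R^n$ be a polynomial mapping of degree at most $m\ge1$ that has a zero. On each bounded set, there is a constant $c$ such that*
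$$\operatorname{dist}(y,\Gamma^{-1}(0))^{\,m(6m-3)^{N-1}}\le c\,\|\Gamma(y)\|.$$

**Proposition 2.3** (Perron; see [12]). *Let $F_1,\dots,F_{n+1}$ be real polynomials in $n$ variables, of positive degrees $m_1,\dots,m_{n+1}$. There is a nonzero real polynomial $P$ with $P(F_1,\dots,F_{n+1})\equiv0$ such that every monomial $t_1^{a_1}\cdots t_{n+1}^{a_{n+1}}$ of $P$ satisfies $\sum_i a_im_i\le\prod_i m_i$.*

We also use Cauchy's bound: if $A_l\neq0$, every root of $\sum_{i=0}^lA_is^i$ satisfies $|s|\le1+\max_{i<l}|A_i|/|A_l|$. Unspecified constants may depend on $f$, $K$, $q$, $\hat x$, and the bounded set or segment of vectors $p$ under consideration.

## 3. Main result

The following theorem treats all orders $\sigma$ of the remainder at once. The choice $\sigma=0$ gives a TCP, and $\sigma=d-1$ gives the PCP described in the introduction.

**Theorem 3.1.** *Let $n,d\ge2$ be integers, let $0\le\sigma<d$, and put*
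$$K:=\mathbb R^n_+,\qquad L:=d^{n-1}-d^{n-2}.$$
*There is a weakly homogeneous mapping $f=h+g:K\to\mathbb R^n$ of degree $d$ with the following properties.*

(a) *The leading term $h$ is a polynomial mapping with integer coefficients. If $\sigma=0$, then $g=0$. If $\sigma>0$, then $g$ is positively homogeneous of degree $\sigma$, and it is a polynomial mapping with integer coefficients when $\sigma$ is an integer.*

(b) *$\langle f(x),x\rangle=0$ on $K$, and $\mathcal S=\mathbb R_+e_n$. Thus Theorem 2.1 applies with $q=\hat x=0$, and $\mu(p)=p_n$.*

(c) *Let $\|p+e_1\|_\infty\le1/8$. Then $\mathrm{CP}(f,K,p)$ is solvable if and only if $p_n>0$, in which case every solution $x$ satisfies*
$$\max\Big\{2,\ \frac1{11\mu(p)}\Big\}^{L}\ \le\ \|x\|_1^{\,d-\sigma}\ \le\ \Big(\frac{18}{\mu(p)}\Big)^{L}. \tag{3.1}$$

*Proof.* Put $\nu:=n-1$. For $0\ne x\in K$, write
$$w:=x_1+\dots+x_n=\|x\|_1,\qquad z:=x/w .$$
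If $n=2$, let $H_1:=z_1^{d-1}$. If $n\ge3$, put $d_2:=d-1$ and $d_i:=d$ for $i\ge3$, and let
$$
\begin{aligned}
H_1&:=z_\nu^d,\\
H_i&:=z_i-z_{i-1}^{d_i}+z_i^{d-1}z_{i+1}\qquad(2\le i<\nu),\\
H_\nu&:=z_\nu-z_{\nu-1}^{d_\nu}-z_1z_\nu^{d-1}.
\end{aligned}\tag{3.2}
$$
In both cases, let $H_0:=-\sum_{i=1}^\nu z_iH_i$. For $n=2$, we have $H_0=-z_1^d$. For $n\ge3$, the terms of degree $d+1$ cancel in pairs, and
$$H_0=z_1^{d-1}z_2-\sum_{i=2}^\nu z_i^2. \tag{3.3}$$
Hence $H_0,\dots,H_\nu$ all have degree at most $d$.

Let $\phi(w):=w^\sigma$ if $\sigma>0$, and $\phi:=0$ if $\sigma=0$. Define $h(0):=g(0):=0$ and
$$h(x):=w^d\Big(H_0\mathbf 1+\sum_{i=1}^\nu H_ie_i\Big),\qquad g(x):=\phi(w)\,(z_1\mathbf 1-e_1). \tag{3.4}$$
Property (a) follows from the degree bound. Since $\langle\mathbf 1,z\rangle=1$, we have $\langle h(x),x\rangle=\langle g(x),x\rangle=0$. Moreover,
$$f_1-f_n=w^dH_1-\phi(w),\qquad f_i-f_n=w^dH_i\quad(2\le i\le\nu). \tag{3.5}$$
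The remaining assertions are proved in five steps.

(I) *The cone $\mathcal S$.* Since $h(e_n)=0$, we have $\mathbb R_+e_n\subseteq\mathcal S$. Conversely, let $0\ne x\in\mathcal S$. Then $H_0\ge0$, and $H_i+H_0\ge0$ for $1\le i\le\nu$, with equality if $z_i>0$. For $n=2$, the inequality $H_0\ge0$ already gives $z=e_2$.

Let $n\ge3$, and suppose that $z_1>0$. Then $z_\nu^d+H_0=0$, so $z_\nu=H_0=0$. If $i\in\{2,\dots,\nu\}$ is the first index with $z_i=0$, then $H_i+H_0=-z_{i-1}^{d_i}<0$, a contradiction. Hence $z_1=0$, and (3.3) together with $H_0\ge0$ gives $z=e_n$. This proves (b).

By Theorem 2.1, the CP is solvable when $p_n>0$. From now on, let $\|p+e_1\|_\infty\le1/8$, with no assumption on the sign of $p_n$, and let $x$ be any solution. Since $p_1<0$, we have $x\ne0$. Complementarity and (b) give $\langle p,z\rangle=0$, so
$$z_1=\langle p+e_1,z\rangle\le\tfrac18. \tag{3.6}$$

(II) *Upper estimates for the coordinates.* Suppose that $n\ge3$. We first claim that
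$$H_i\le\tfrac14z_\nu^d\qquad(2\le i\le\nu). \tag{3.7}$$
If $z_i=0$, then $H_i\le0$. If $z_i>0$, then
$$f_i+p_i=0\le\tfrac14(f_1+p_1)+\tfrac34(f_n+p_n).$$
Subtract $f_n$ from both sides and use (3.5). Since $\phi\ge0$ and $\frac14p_1+\frac34p_n\le-\frac18\le p_i$, we obtain (3.7).

For $2\le i<\nu$, inequality (3.7) gives $z_i\le z_{i-1}^{d_i}+\frac14$. By (3.6) and induction, $z_i\le\frac12$ for all $i<\nu$. From (3.2), (3.6), and (3.7), we also have
$$z_i\le z_{i-1}^{d_i}+\tfrac38z_\nu\qquad(2\le i\le\nu).$$
Thus $z_\nu\le z_i$ implies $z_i\le2z_{i-1}^{d_i}$. If $i\ge3$, this in turn implies $z_\nu\le z_i\le z_{i-1}$. Downward induction from $i=\nu$ therefore yields
$$z_\nu\le z_i\le2z_{i-1}^{d_i}\qquad(2\le i\le\nu). \tag{3.8}$$
In particular, $z_2\le2z_1\le\frac14$, and $z_i\le z_{i-1}/2$ for $3\le i\le\nu$. Consequently,
$$\sum_{i=1}^\nu z_i\le5z_1\le\tfrac58,\qquad z_n\ge\tfrac38 . \tag{3.9}$$
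By (3.6), the estimates (3.9) hold for $n=2$ as well.

(III) *The first and last equations.* Since $z_n>0$, we have $f_n+p_n=0$. Hence $f_1+p_1\ge0$ reads $w^dH_1\ge\phi(w)+p_n-p_1>0$. Thus $H_1>0$, and (3.9) shows that $z_1>0$. Complementarity now gives
$$w^dH_1=\phi(w)+p_n-p_1,\qquad\text{where }\ \tfrac34\le p_n-p_1\le\tfrac54. \tag{3.10}$$
By the equality in (3.6) and by (3.9),
$$|p_nz_n-z_1|\le\tfrac18\sum_{i=1}^\nu z_i\le\tfrac58z_1 .$$
Since $\frac38\le z_n\le1$, it follows that
$$0<\tfrac38z_1\le p_n\le\tfrac{13}3z_1. \tag{3.11}$$
In particular, there is no solution when $p_n\le0$.

(IV) *The order of $H_1$.* We show that
$$4\,(z_1/4)^L\le H_1\le\tfrac14\,(4z_1)^L. \tag{3.12}$$
For $n=2$, this holds because $H_1=z_1^L$ and $L\geq1$. Let $n\ge3$ and $2\le i\le\nu$. From $f_i+p_i\ge0=f_n+p_n$ and (3.10),
$$w^dH_i\ge p_n-p_i\ge-\tfrac14\ge-\tfrac13w^dH_1 .$$
By step (II), $H_1=z_\nu^d\le z_i$ and $z_2,\dots,z_\nu\le\frac14$. So (3.2) gives $z_{i-1}^{d_i}\le z_i+\frac14z_i+\frac13z_i\le2z_i$. Together with (3.8), this shows that
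$$\tfrac12z_{i-1}^{d_i}\le z_i\le2z_{i-1}^{d_i}.$$
Therefore $2z_2\le(4z_1)^{d-1}$, and $2z_i\le(2z_{i-1})^d$ for $i\ge3$. Likewise, $z_2/2\ge(z_1/4)^{d-1}$, and $z_i/2\ge(z_{i-1}/2)^d$ for $i\ge3$. Since $d\,d_2\cdots d_\nu=L$, we get
$$(2z_\nu)^d\le(4z_1)^L,\qquad (z_\nu/2)^d\ge(z_1/4)^L,$$
and (3.12) follows.

(V) *The norm of $x$.* By (3.6) and (3.12), $H_1\le\frac18$, so (3.10) implies $w\ge1$. Dividing (3.10) by $w^\sigma$, we obtain $\frac34\le w^{d-\sigma}H_1\le\frac94$. Then (3.12) gives
$$(4z_1)^{-L}\le w^{d-\sigma}\le(4/z_1)^{L}.$$
Finally, (3.6) and (3.11) give $4z_1\le\min\{\frac12,11p_n\}$ and $4/z_1\le18/p_n$. This proves (3.1). ∎

*Remark* 3.2. (i) For the plain chain $z_i-z_{i-1}^d$, the sum $\sum_iz_iH_i$ has degree $d+1$, so (3.4) would not define a polynomial mapping. Lowering every exponent to $d-1$ avoids this problem but leaves no growth at all when $d=2$. The third terms in (3.2) cancel the part of degree $d+1$ while being too small to disturb the chain. Only the first link has to be lowered to degree $d-1$.

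(ii) Throughout the cube in Theorem 3.1(c), the condition $p+q\in\operatorname{int}(\mathcal S^*)$ of Theorem 2.1 is necessary as well as sufficient for solvability.

*Example* 3.1. For $n=3$, $d=2$, and $\sigma=1$, the mapping is
$$f(x)=\begin{pmatrix}x_1x_2-x_2-x_3\\ -x_1^2-x_1x_3+x_2x_3+x_1\\ x_1x_2-x_2^2+x_1\end{pmatrix}.$$
Let $p=(\delta-1,\delta,\delta)^\top$ with $0<\delta\le1/8$. The only solution is $x=wz$, where $z_1=\delta$, $z_2=\delta/(1-\delta)$, $z_3=1-z_1-z_2$, and $w$ is the positive root of $z_2^2w^2=w+1$. Thus $\|x\|_1\sim\delta^{-2}$ as $\delta\downarrow0$.

The solutions are large even when $p$ stays away from the boundary.

**Corollary 3.3.** *For each $n\ge2$, there is a copositive quadratic mapping $f$ on $\mathbb R^n_+$, with coefficients in $\{0,\pm1,\pm2\}$, such that the following holds. For every $p$ with $\|p+e_1\|_\infty\le1/8$ and $p_n>0$, Theorem 2.1 applies to $\mathrm{CP}(f,\mathbb R^n_+,p)$, and every solution satisfies*
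$$\|x\|_1\ge2^{2^{n-2}}.$$

*Proof.* Take $d=2$ and $\sigma=1$ in Theorem 3.1. The coefficients are read off from (3.2)–(3.4). ∎

Thus the integer parts of a solution need exponentially many binary digits. Perturbing $p$ within a box whose side lengths do not depend on $n$ does not change this.

## 4. An upper bound for weakly homogeneous mappings

We next show that, for fixed $n$, the exponent $L/(d-\sigma)$ has the correct order in $d$ and $\sigma$ on polyhedral cones. The bound covers all solutions, and the remainder need not be polynomial.

**Theorem 4.1.** *Let $n\ge2$, let the assumptions of Theorem 2.1 hold, and let $\mathcal S\ne\{0\}$. Assume in addition that*

(a) *$K$ is a polyhedron;*

(b) *the leading term $h$ is a homogeneous polynomial mapping of degree $d\ge1$;*

(c) *$\|g(x)\|=O(\|x\|^\sigma)$ as $\|x\|\to\infty$ in $K$, where $0\le\sigma<d$.*

*Put $\Lambda:=2d(12d-3)^{n-2}$. Let $\theta:=d-\sigma$ if $K$ is a cone, and $\theta:=\min\{1,d-\sigma\}$ otherwise. Then for each bounded set $B\subseteq\Omega$ there is a constant $c$ such that*
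$$R(p)\le c\,\mu(p)^{-\Lambda/\theta}\qquad\forall p\in B .$$

*Proof.* Let $p\in B$, $x\in\mathrm{SOL}(f,K,p)$, and $\rho:=\|x\|$. Since $\mu$ is bounded on $B$, we may assume that $\rho$ exceeds any fixed constant.

(I) Let $F$ be the face of $K$ that contains $x$ in its relative interior. The vector $f(x)+p$ lies in the polyhedral cone
$$N_F:=\{v:\langle v,y-x\rangle\ge0\ \ \forall y\in K\}.$$
This cone depends only on $F$, is contained in $(K^\infty)^*$, and is orthogonal to $F^\infty$. Write $x=x'+x''$, where $x'\in F^\infty$ and $x''$ lies in a fixed polytope. If $K$ is a cone, take $x''=0$. By (b) and (c),
$$f(x)+p=h(x')+O(\rho^{d-\theta}). \tag{4.1}$$

Fix finite generating sets of $F^\infty$ and $N_F$. By Carathéodory's theorem,
$$x'=\sum_{i=1}^a\alpha_iu_i,\qquad f(x)+p=\sum_{j=1}^b\beta_jv_j,\qquad \alpha_i,\beta_j\ge0,$$
where the $u_i$ are linearly independent generators of $F^\infty$ and the $v_j$ are linearly independent generators of $N_F$. Orthogonality gives $a+b\le n$. There are only finitely many choices of $F$ and of these generators, so all constants below can be chosen uniformly. Order the $u_i$ so that $\alpha_1=\max_i\alpha_i$. Then $\alpha_1/\rho$ lies between two positive constants, and $\beta_j=O(\rho^d)$.

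(II) Define
$$U(y):=u_1+\sum_{i=2}^ay_i^2u_i,\qquad \Gamma(y,s):=h(U(y))-\sum_{j=1}^bs_j^2v_j .$$
The mapping $\Gamma$ has degree at most $2d$ and at most $n-1$ variables. We add dummy variables if there are fewer. If $\Gamma(y,s)=0$, then $U(y)\in F^\infty$ and $h(U(y))\in N_F$, so $U(y)\in\mathcal S$.

The point with coordinates $y_i=(\alpha_i/\alpha_1)^{1/2}$ and $s_j=(\beta_j/\alpha_1^d)^{1/2}$ lies in a fixed bounded set. At this point, $U(y)=x'/\alpha_1$, and $\|\Gamma(y,s)\|=O(\rho^{-\theta})$ by (4.1). If $\Gamma$ has no zero, this bounds $\rho$. Otherwise, Proposition 2.2 gives a zero within distance $O(\rho^{-\theta/\Lambda})$. Since $U$ is Lipschitz on bounded sets and $\theta\le\Lambda$, we obtain $u\in\mathcal S$ with
$$\|x/\alpha_1-u\|=O(\rho^{-\theta/\Lambda}). \tag{4.2}$$
For large $\rho$, the norm of $u$ is bounded away from zero.

(III) As in [9], conditions (a) and (b) of Theorem 2.1 give
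$$0\le\langle f(x)+p,\hat x-x\rangle\le\langle p,\hat x\rangle-\langle p+q,x\rangle .$$
Dividing by $\alpha_1$ and using (4.2), we get
$$\mu(p)\|u\|\le\langle p+q,u\rangle\le c\,\rho^{-\theta/\Lambda},$$
which proves the theorem. ∎

*Remark* 4.2. For polyhedral cones and $d\ge2$, Theorems 3.1 and 4.1 place the best uniform exponent between $L/(d-\sigma)$ and $\Lambda/(d-\sigma)$. The ratio $\Lambda/L$ is at most $4\cdot12^{n-2}$, independently of $d$ and $\sigma$.

## 5. Comparison with upper bounds for polynomial mappings

For polynomial mappings, the factor in Remark 4.2 can be reduced to $d/(d-1)$ along segments and in measure. In this section, $K$ is a polyhedron in $\mathbb R^n$ with $n\ge2$, and $f$ is a polynomial mapping of degree $d\ge1$. We put
$$D:=d^{n-1}-1,\qquad k:=\begin{cases}d&\text{if $K$ is a cone and $f$ is homogeneous},\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** *There is a finite family $\mathcal P$ of nonzero polynomials $P(p,s)=\sum_iA_i(p)s^i$, with $\deg A_i\le D$ for all $i\ge1$, that has the following property. For every $p\in\mathbb R^n$, every $x\in\mathrm{SOL}(f,K,p)$, and every index $j$, some $P\in\mathcal P$ satisfies $P(p,x_j^k)=0$.*

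*Proof.* We include the polynomial $s$ in $\mathcal P$, so only nonzero coordinates need to be considered.

Let $F$ be a face of $K$ of dimension $a$. Choose an orthonormal basis $u_1,\dots,u_n$ and a point $x^0$ so that $X(y):=x^0+\sum_{i\le a}y_iu_i$ parametrizes the affine hull of $F$. If $K$ is a cone, take $x^0=0$.

If a solution $x$ lies in the relative interior of $F$, then $f(x)+p$ is orthogonal to $u_1,\dots,u_a$. Hence, for some signs $\varepsilon_i=\pm1$ and some $y\in\mathbb R^n$,
$$x=X(y),\qquad p=\Psi(y):=\sum_{i>a}\varepsilon_iy_i^du_i-f(X(y)).$$
It suffices to find one polynomial for each of the finitely many choices of $F$, the signs, and $j$.

If $X_j$ is a constant $c$, take $P=s-c^k$. If some $\Psi_l$ is a constant $c$, take $P=p_l-c$. Otherwise, $X_j$ has degree one and each $\Psi_l$ has a degree $m_l\in\{1,\dots,d\}$. Proposition 2.3 then gives $P\ne0$ with $P(\Psi,X_j)\equiv0$, whose monomials $p^\alpha s^i$ satisfy
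$$\sum_l\alpha_lm_l+i\le m_1\cdots m_n .$$
For $i\ge1$, this implies $|\alpha|<m_1\cdots m_n/\min_lm_l\le d^{n-1}$, that is, $|\alpha|\le D$. This settles the case $k=1$.

If $K$ is a cone and $f$ is homogeneous, then $\Psi^\alpha X_j^i$ is homogeneous of degree $d|\alpha|+i$. The identity $P(\Psi,X_j)\equiv0$ therefore persists if we keep only the monomials of $P$ that share one value of $d|\alpha|+i$. Their exponents $i$ are congruent modulo $d$, so the resulting nonzero polynomial has the form $s^bP_1(p,s^d)$. The polynomial $P_1$ has the required properties. ∎

The lemma gives no information at a vector $p$ for which some $P(p,\cdot)$ vanishes identically. At such vectors we use the existence assertion of Theorem 2.1.

**Theorem 5.2.** *Let $K$ and $f$ be as above, let the assumptions of Theorem 2.1 hold, and let $\mathcal S\ne\{0\}$. For $p^0\in\partial\Omega$ and $p^1\in\Omega$, write $p^t:=(1-t)p^0+tp^1$.*

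(a) *For all such $p^0$ and $p^1$, we have $r(p^t)=O(\mu(p^t)^{-D/k})$ as $t\downarrow0$.*

(b) *There is a proper algebraic subset $Z$ of $\mathbb R^n$ such that $R(p^t)=O(\mu(p^t)^{-D/k})$ as $t\downarrow0$ whenever $p^1\notin Z$.*

(c) *If $d\ge2$ and $B\subseteq\Omega$ is bounded and measurable, then $\{p\in B:R(p)>T\}$ has Lebesgue measure $O(T^{-k/D})$ as $T\to\infty$.*

*Proof.* Since $\mu$ is concave and $1$-Lipschitz, and $\mu(p^0)=0$, we have
$$t\mu(p^1)\le\mu(p^t)\le t\|p^1-p^0\|\qquad(0\le t\le1).$$
So in (a) and (b) it suffices to prove the bound $O(t^{-D/k})$.

For $P\in\mathcal P$, let $A_P$ be the leading coefficient of $P$ as a polynomial in $s$. Let $Z$ be the union of the zero sets of the $A_P$, and let $\mathcal P'$ consist of those $P$ that involve $s$. Then $\deg A_P\le D$ for $P\in\mathcal P'$. By Lemma 5.1 and Cauchy's bound, on every bounded subset of $\Omega\setminus Z$,
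$$R(p)^k\le c\max_{P\in\mathcal P'}|A_P(p)|^{-1}. \tag{5.1}$$

We begin with (b). If $p^1\notin Z$, each $A_P(p^t)$ is a nonzero polynomial in $t$. For small $t>0$, therefore, $p^t\notin Z$, and $|A_P(p^t)|\ge c't^D$ for all $P\in\mathcal P'$, with $c'>0$. Now (5.1) gives the result.

Next we prove (c). Let $A$ be a polynomial of degree $l$ with $1\le l\le D$. After an orthogonal change of coordinates, the coefficient $c_0$ of $p_1^l$ in $A$ is nonzero. For fixed $p_2,\dots,p_n$, the inequality $|A(p)|\le\varepsilon$ forces $p_1$ to lie within $(\varepsilon/|c_0|)^{1/l}$ of one of $l$ complex roots. Hence $\{p\in B:|A(p)|\le\varepsilon\}$ has measure $O(\varepsilon^{1/D})$ as $\varepsilon\downarrow0$. For a nonzero constant $A$, this set is eventually empty. Since $Z$ has measure zero, (c) follows from (5.1) with $\varepsilon=cT^{-k}$.

It remains to prove (a). Choose $v$ with $p^1+v\notin Z$. For each $P\in\mathcal P$, the polynomial $P(p^t+\varepsilon v,s)$ in $(\varepsilon,t,s)$ is nonzero, as is seen at $\varepsilon=t=1$. Factoring out the lowest power of $\varepsilon$, write
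$$P(p^t+\varepsilon v,s)=\varepsilon^b\big(\widetilde P(t,s)+\varepsilon Q(\varepsilon,t,s)\big),\qquad\widetilde P\ne0 . \tag{5.2}$$
For $i\ge1$, the coefficient of $s^i$ in $\widetilde P$ has degree at most $D$ in $t$.

Fix $t\in(0,1]$. For small $\varepsilon>0$, Theorem 2.1 provides $x^\varepsilon\in\mathrm{SOL}(f,K,p^t+\varepsilon v)$. These points stay bounded as $\varepsilon\downarrow0$, by Theorem 4.1 with $\sigma=d-1$. Along a sequence, they converge to some $x(t)\in\mathrm{SOL}(f,K,p^t)$. For each $j$, pass to a subsequence along which Lemma 5.1 supplies the same $P$. Dividing (5.2) by $\varepsilon^b$ and taking the limit gives $\widetilde P(t,x_j(t)^k)=0$.

The polynomials $\widetilde P$ form a finite family that does not depend on the chosen value of $t$. Those that do not involve $s$ are nonzero for all small $t>0$, so they cannot occur for such $t$. For the others, the leading coefficient in $s$ has absolute value at least $c't^D$ for small $t>0$. Cauchy's bound gives $|x_j(t)|^k=O(t^{-D})$, which proves (a). ∎

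Let $\alpha(n,d)$ be the infimum of the numbers $\alpha$ such that $r(p^t)=O(\mu(p^t)^{-\alpha})$ for all problems and segments covered by Theorem 5.2. Let $\alpha_{\rm TCP}(n,d)$ be the same infimum restricted to $K=\mathbb R^n_+$, $q=0$, and homogeneous $f$, that is, to TCPs with copositive tensors of order $d+1$.

**Corollary 5.3.** *For all $n,d\ge2$,*
$$d^{n-1}-d^{n-2}\le\alpha(n,d)\le d^{n-1}-1,\qquad \frac{d^{n-1}-d^{n-2}}d\le\alpha_{\rm TCP}(n,d)\le\frac{d^{n-1}-1}d .$$
*In particular, $\alpha(2,d)=d-1$ and $\alpha_{\rm TCP}(2,d)=1-1/d$.*

*Proof.* The upper bounds are Theorem 5.2(a). For the lower bounds, apply Theorem 3.1 with $\sigma=d-1$ and $\sigma=0$, respectively, and take $p^0=-e_1$ and any $p^1\in\Omega$. ∎

*Remark* 5.4. (i) Parts (b) and (c) of Theorem 5.2 are sharp to the same extent. Indeed, $p^1$ is arbitrary in the preceding proof. Moreover, by (3.1), the vectors $p\in\Omega$ in the cube of Theorem 3.1 with $r(p)>T$ form a set of measure at least $cT^{-(d-\sigma)/L}$ for large $T$, with $c>0$.

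(ii) For $d=1$ we have $D=0$, so the smallest solution stays bounded along every segment. At $d=2$, the worst exponent already lies between $2^{n-2}$ and $2^{n-1}-1$.

## 6. The assumptions in the upper bound

Theorem 4.1 has three assumptions that do not appear in Theorem 2.1. We show that if any one of them is omitted, even the smallest solution can grow faster than every power of $1/\mu(p)$. In all three examples, $n=2$, $q=\hat x=0$, $\mathcal S=\mathbb R_+e_2$, and $\mu(p)=\delta\in(0,1)$.

The first two examples use (3.4) on $K=\mathbb R^2_+$, with $H_0=-z_1H_1$ and $p=(\delta-1,\delta)^\top$. In both, $H_1$ is a continuous function of $z_1$ that vanishes at $0$ and is positive on $(0,1]$. Then $\langle f(x),x\rangle=0$, $h(e_2)=0$, and $h_2(x)<0$ when $x_1>0$, so $\mathcal S$ is as stated. A solution is nonzero and satisfies $\langle p,x\rangle=0$, which gives $z_1=\delta$. Both of its coordinates are therefore positive, and (3.5) yields
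$$w^dH_1(\delta)=\phi(w)+1. \tag{6.1}$$

*Example* 6.1 (a remainder that is only $o(\|x\|^d)$). Take $d=2$, $H_1=z_1$, and $\phi(w)=w^2/\log(2+w)$. By (6.1), $\delta>1/\log(2+w)$. Hence every solution satisfies $\|x\|_1>\exp(1/\delta)-2$.

*Example* 6.2 (a nonpolynomial leading term). Take $d=1$, $\phi=0$, and $H_1=\exp(-1/z_1)$, with $H_1(0)=0$. By (6.1), the solution satisfies $\|x\|_1=\exp(1/\delta)$.

*Example* 6.3 (a nonpolyhedral set). Take $f=0$, regarded as a linear mapping, and
$$K:=\{x\in\mathbb R^2_+:x_1\le\psi(x_2)\},\qquad \psi(s):=\int_0^s\frac{dt}{\log(2+t)} .$$
The function $\psi$ is concave and $\psi(s)/s\to0$ as $s\to\infty$. Thus $K$ is closed and convex, and $\mathcal S=K^\infty=\mathbb R_+e_2$. For $p=(-1,\delta)^\top$, the VI asks for a minimizer of $\delta x_2-x_1$ over $K$. The unique minimizer has $x_2=\exp(1/\delta)-2$.

## 7. Conclusions

We have measured how large the solutions provided by the theorem of Ma, Zheng, and Huang can be. For polynomial mappings of degree $d\ge2$ on polyhedra in $\mathbb R^n$, $n\ge2$, the worst growth exponent of the smallest solution along a segment to $\partial\Omega$ lies between $d^{n-1}-d^{n-2}$ and $d^{n-1}-1$. The lower bound is attained on the orthant, by every solution, along an open piece of the boundary. In the full generality of their theorem, no power bound exists.

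Two questions remain. We have not determined $\alpha(n,d)$ exactly for $n\ge3$. We also do not know whether the exponent $\Lambda$ in Theorem 4.1, which covers all solutions and every way of approaching the boundary, can be replaced by an absolute constant times $d^{n-1}$.

## REFERENCES

[1] M. S. Gowda, *Polynomial complementarity problems*, Pac. J. Optim., 13 (2017), pp. 227–241.

[2] M. S. Gowda and J.-S. Pang, *Some existence results for multivalued complementarity problems*, Math. Oper. Res., 17 (1992), pp. 657–669.

[3] M. S. Gowda and D. Sossa, *Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones*, Math. Program., 177 (2019), pp. 149–171.

[4] V. T. Hieu, *Solution maps of polynomial variational inequalities*, J. Global Optim., 77 (2020), pp. 807–824.

[5] Z. Jelonek, *The set of points at which a polynomial map is not proper*, Ann. Polon. Math., 58 (1993), pp. 259–266.

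[6] N. H. Katz and N. Pavlović, *Finite time blow-up for a dyadic model of the Euler equations*, Trans. Amer. Math. Soc., 357 (2005), pp. 695–708.

[7] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[8] K. Kurdyka and S. Spodzieja, *Separation of real algebraic sets and the Łojasiewicz exponent*, Proc. Amer. Math. Soc., 142 (2014), pp. 3089–3102.

[9] X.-X. Ma, M.-M. Zheng, and Z.-H. Huang, *A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities*, SIAM J. Optim., 30 (2020), pp. 132–148.

[10] V. Nguyen, *Attainment Boundaries and Escape Rates in Asymptotically Conic Optimization*, preprint, arXiv:2608.10341, 2026.

[11] G. Pataki and A. Touzov, *How Do Exponential Size Solutions Arise in Semidefinite Programming?*, preprint, arXiv:2103.00041, 2021.

[12] A. Płoski, *Algebraic dependence of polynomials after O. Perron and some applications*, in Computational Commutative and Non-Commutative Algebraic Geometry, IOS Press, Amsterdam, 2005, pp. 167–173.

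[13] Y. Song and L. Qi, *Strictly semi-positive tensors and the boundedness of tensor complementarity problems*, Optim. Lett., 11 (2017), pp. 1407–1426.

[14] Y. Song and G. Yu, *Properties of solution set of tensor complementarity problem*, J. Optim. Theory Appl., 170 (2016), pp. 85–96.
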